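\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A conservation law for noise reuse\\ in analytic forecasting models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A nearest-neighbor forecast of a martingale has at least twice the Bayes risk. It has been suggested that Transformers fail on financial data because they reuse training noise in the same way. We prove a sharp form of this statement for least-squares fits on arbitrary analytic features, including the features of softmax Transformers of any fixed depth.

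The main result is a conservation law. If the noiseless learning curve decays like $n^{-b}$, then the excess risk, averaged over sample sizes $n$ on a logarithmic scale, is at least $b$ times the Bayes risk. Nothing is assumed about eigenfunctions, symmetry or concentration of the features.

On windows with Hurst index $h$, every analytic model that contains the linear forecasters has $b=2h$. Its average risk is therefore at least $1+2h$ times the Bayes risk, which is twice for a random walk, and linear interpolation attains the bound. The result extends to stochastic volatility and to weak regularization. Along a sequence of sample sizes, the same bound holds for every analytic model with polynomially conditioned Gram matrices.

\section{Introduction}

Patch-based Transformers such as PatchTST \cite{Nie} forecast many physical time series well, but can lose to the flat forecast on prices. Andreoletti \cite{And} attributes this to the reuse of noise. When prices form a martingale, the flat forecast is optimal under squared loss, and a model that fits its training targets carries their noise into new predictions. That paper gives a lower bound of twice the Bayes risk for the nearest-neighbor rule, in line with \cite{Cover}. It suggests that the mechanism is common to expressive, weakly regularized models, and asks at what signal-to-noise ratio such models stop being useful.

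The nearest-neighbor argument does not settle these questions. A network spreads its prediction over many training targets, and their noise may average out even under exact interpolation \cite{BLLT}. One needs a lower bound that holds for architectures too complicated to diagonalize.

The existing theory does not provide one. By replacing kernel eigenfunctions with independent Gaussian variables, Mallinar et al.\ \cite{Mal} predicted that eigenvalues of order $j^{-\alpha}$ lead to $\alpha$ times the Bayes risk. Formulas of this kind are proved for linear regression \cite{CM}, and for kernels whose features satisfy concentration hypotheses \cite{MS}. Barzilai and Shamir \cite{BS} explain why Gaussian-type assumptions fail for common kernels, and prove upper bounds under weaker ones. For inner-product kernels on Gaussian data with power-law covariance, the spectrum and the risk are studied in \cite{WL,RWL}, using the explicit form of those kernels. Inconsistency is known for Sobolev-type kernels in fixed dimension \cite{RZ,Haas}, without sharp constants.

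We take a different route, and follow the model as training windows are added one at a time. Each new window removes a fraction of what the model leaves unexplained at a test window. An exchange argument shows that this fraction is paid for by the reuse of the new target's noise. The main work is to show that, for analytic features, all these fractions are small. Their sum is then the logarithmic decrease of the noiseless learning curve, and this decrease is fixed by the roughness of the price path. The resulting law concerns a sum over sample sizes. It differs from the conservation law of \cite{Simon}, which sums over eigenfunctions at one sample size.

\subsection*{Notations and hypotheses}

A past window is a random path $X\in C[0,1]$, with the supremum norm. The future trajectory is a square-integrable vector $Y\in\R^H$. Put
\[
m(X)=\E[Y\mid X],\qquad s(X)^2=\E\big[\|Y-m(X)\|^2\mid X\big],\qquad \mathcal R^\star=\E\, s(X)^2 ,
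\]
so that $\mathcal R^\star$ is the Bayes risk. The training pairs $(X_i,Y_i)$ and the test pair $(X,Y)$ are independent and identically distributed. This models one window per trading session, as in the experiment of \cite{And}.

We call $X$ an \emph{$h$-window} in either of the following cases.
\begin{itemize}
\item $X$ is a fractional Brownian motion of index $h\in(0,1)$.
\item $h=1/2$ and $X(u)=\int_0^u e^{V}\,dW$, where $W$ is a Brownian motion and $V$ is an independent centered Gaussian process with $C^1$ paths. This is a martingale with stochastic volatility.
\end{itemize}

A \emph{model} is a feature map $\Phi$ from $C[0,1]$ to a real separable Hilbert space $\mathbb F$. A model with lookback $L$ uses only the values $x(1/L),\dots,x(1)$. Let $f_0(x)=(x(1),\dots,x(1))$ be the flat forecast. The trained predictor is $\hat f_n=f_0+\Theta\Phi$, where the linear map $\Theta:\mathbb F\to\R^H$ minimizes
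\[
\sum_{i=1}^n\|Y_i-f_0(X_i)-\Theta\Phi(X_i)\|^2+\lambda\|\Theta\|_{\rm HS}^2,\qquad 0\le\lambda\le1 .
\]
For $\lambda=0$ we take the minimizer of least norm. The excess risk is
\[
\mathcal E_n=\E\|Y-\hat f_n(X)\|^2-\mathcal R^\star\in[0,\infty].
\]

We consider sample sizes $n\le N$ and let $N\to\infty$. The objects $\Phi$, $L$, $\lambda$ and $m$ may depend on $N$. The law of $X$ and the function $s$ do not. For fixed $\theta\in(0,1)$, put $n_0=\lceil N^\theta\rceil$ and
\[
\overline{\mathcal E}_{N}=\frac1{(1-\theta)\log N}\sum_{n=n_0+1}^N\frac{\mathcal E_n}{n}.
\]
The weights in this average add up to $1+o(1)$.

A family of maps between real Banach spaces is \emph{uniformly analytic} if, for every $R$, there are $\rho_0,M>0$ with the following property. Around every point of norm at most $R$, each map extends holomorphically to the complex ball of radius $\rho_0$, and is bounded there by $M$. By Cauchy's estimate, this property is preserved under composition. Our standing hypothesis is:

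\begin{enumerate}
\item[(A1)] \emph{Analyticity.} We have $X=F(Z)$, where $Z$ is a centered Gaussian vector in a separable Banach space and $F$ is uniformly analytic. The maps $\Phi=\Phi_N$ are uniformly analytic, and $\sup_N\E\log(1+\|\Phi(X)\|)<\infty$.
\end{enumerate}

Every $h$-window has this form. In the second case take $Z=(W,V)\in C[0,1]\times C^1[0,1]$ and $F(Z)(u)=e^{V(u)}W(u)-\int_0^uWV'e^V$.

Expressivity will be described by one of two conditions.

\begin{enumerate}
\item[(A2)] \emph{Polynomial conditioning.} For some $B_0>0$,
\[
\lim_{n\to\infty}\ \sup_{N\ge n}\ \PP\Big(\dist^2\big(\Phi(X),\operatorname{span}_{i\le n}\Phi(X_i)\big)<n^{-B_0}\Big)=0 .
\]
\item[(A3)] \emph{Nested classes.} There are a fixed integer $q\ge1$, a fixed $c>0$ and a lookback $L\ge4qN^{1/q}$ such that the kernel $\langle\Phi(x),\Phi(y)\rangle-c\langle\tilde x,\tilde y\rangle^q$ is positive semidefinite. Here $\tilde x\in\R^L$ is the vector $L^{-1/2}(x(j/L))_{j\le L}$ with its mean subtracted.
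\end{enumerate}

Condition (A2) holds if, with probability tending to one uniformly in $N$, the Gram matrix of $n+1$ windows has smallest eigenvalue at least $n^{-B_0}$. This is the usual condition for gradient flow to interpolate in polynomial time. Condition (A3) holds with $q=1$ if $L\ge4N$ and the model has a linear skip branch, of any fixed positive weight. Larger $q$ allows sample sizes that are higher powers of the lookback.

\subsection*{Main results and organization of the paper}

Section~2 proves the conservation law, Theorem~\ref{thm:law}.

Section~3 applies it to $h$-windows. Under (A1) and (A3), Theorem~\ref{thm:price} gives
\[
\liminf_{N\to\infty}\overline{\mathcal E}_N\ \ge\ 2h\,\big(\E\,s(X)\big)^2
\]
for interpolation and for weak regularization. For a Brownian price the right side is exactly $\mathcal R^\star$. The constant $2h$ is attained, and this identifies a signal-to-noise threshold. Theorem~\ref{thm:general} gives the same constant, along a sequence of sample sizes, with (A2) in place of (A3).

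Section~4 verifies (A1) for Transformers. The auxiliary estimates are proved in the Appendix.

\section{Noise reuse and the noiseless learning curve}

\subsection*{What does one more training window cost?}

Define the \emph{residual}
\begin{equation}\label{eq:kappa}
\kappa_n(x)=\lambda+\min_{c\in\R^n}\Big\{\Big\|\Phi(x)-\sum_{i\le n}c_i\Phi(X_i)\Big\|^2+\lambda\|c\|^2\Big\}.
\end{equation}
It is the predictive variance of Gaussian process regression \cite{RW}. It does not involve the targets, and we call $n\mapsto\kappa_n(X)$ the noiseless learning curve.

In $\mathbb F\oplus\ell^2$, let $\psi_i=\Phi(X_i)\oplus\sqrt\lambda\,e_i$. Let $P_n$ be the projection onto the orthogonal complement of $\psi_1,\dots,\psi_n$. Then $\kappa_n(x)=\lambda+\|P_n\Phi(x)\|^2$ and $\|P_n\psi_{n+1}\|^2=\kappa_n(X_{n+1})$. Set
\[
k_n(x,y)=\langle P_n\Phi(x),P_n\Phi(y)\rangle,\qquad g_n=\frac{P_n\psi_{n+1}}{\|P_n\psi_{n+1}\|},
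\]
\[
r_n(x)=\frac{\langle g_n,\Phi(x)\rangle^2}{\kappa_n(x)}=\frac{k_n(x,X_{n+1})^2}{\kappa_n(x)\,\kappa_n(X_{n+1})}.
\]

The predictor is linear in the targets:
\[
\hat f_n(x)=f_0(x)+\sum_{i\le n}w_{n,i}(x)\big(Y_i-f_0(X_i)\big),\qquad w_n(x)=(K+\lambda I)^{+}\big(\langle\Phi(X_i),\Phi(x)\rangle\big)_{i\le n},
\]
where $K$ is the Gram matrix and $+$ denotes the pseudoinverse. The reused noise is
\[
\mathcal V_n=\E\sum_{i\le n}w_{n,i}(X)^2s(X_i)^2 .
\]

\begin{proposition}\label{prop:exchange}
Assume $\kappa_N(X)>0$ almost surely. For $n<N$,
\begin{align}
\kappa_{n+1}(X)&=\kappa_n(X)\,\big(1-r_n(X)\big),\label{eq:rec}\\
\mathcal E_{n+1}\ \ge\ \mathcal V_{n+1}&\ge(n+1)\,\E\big[r_n(X)\,s(X)\,s(X_{n+1})\big].\label{eq:exchange}
\end{align}
\end{proposition}

\begin{proof}
The identity follows from $P_{n+1}=P_n-g_n\otimes g_n$. The bound $\mathcal E_{n+1}\ge\mathcal V_{n+1}$ is the bias--variance decomposition, conditionally on all the windows.

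Our fit is the interpolation of least norm with features $\psi_i$. The shortest vector orthogonal to $\psi_1,\dots,\psi_n$ whose inner product with $\psi_{n+1}$ equals one is $P_n\psi_{n+1}/\kappa_n(X_{n+1})$. Writing $X'=X_{n+1}$, we get $w_{n+1,n+1}(x)=k_n(x,X')/\kappa_n(X')$. By exchangeability of the training windows, and then of $X$ and $X'$,
\[
\frac{\mathcal V_{n+1}}{n+1}=\E\,\frac{k_n(X,X')^2s(X')^2}{\kappa_n(X')^2}
=\E\Big[\frac{k_n(X,X')^2}2\Big(\frac{s(X')^2}{\kappa_n(X')^2}+\frac{s(X)^2}{\kappa_n(X)^2}\Big)\Big].
\]
Now use $(a^2+b^2)/2\ge ab$.
\end{proof}

By \eqref{eq:rec},
\begin{equation}\label{eq:tel}
\sum_{n=n_0}^{N-1}-\log\big(1-r_n(X)\big)=\log\frac{\kappa_{n_0}(X)}{\kappa_N(X)} .
\end{equation}
This does not yet bound the risk from below, because $r\le-\log(1-r)$. The gap can be real. Piecewise linear interpolation of uniform points in $[0,1]$ has $\kappa_n$ of order $1/n$, but its weights satisfy $\E\|w_n\|^2\to2/3<1$. In that example a single nearby point can remove most of the residual.

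\subsection*{Analytic models and the conservation law}

The next result excludes this behavior for analytic models. It remains valid when $N$ runs through a subsequence.

\begin{proposition}\label{prop:deloc}
Assume (A1). Suppose that, for some $B\ge1$, we have $\PP(\kappa_N(X)\ge N^{-B})\to1$ and $\E\log\kappa_N(X)\ge-B\log N$ for large $N$. Suppose also that one of the following holds.
\begin{enumerate}
\item[(a)] There is $b$ such that, for each $t\in(0,1]$, $\log\kappa_{\lceil N^t\rceil}(X)/\log N\to-bt$ in probability.
\item[(b)] $v_N:=\max_{n_0\le n<N}n\,\E\, r_n(X)=o(\log N)$.
\end{enumerate}
Then $\max_{n_0\le n<N}r_n(X)\to0$ in probability.
\end{proposition}

The proof uses a Remez inequality along the ellipses $\xi\cos t+\xi'\sin t$. The rotation of two Gaussian copies goes back to Maurey and Pisier, and was applied to polynomials by Kane \cite{Kane}. Step~4 uses the threshold argument of Bollob\'as and Thomason \cite{BT}.

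\begin{proof}
Replacing $\Phi$ by $\Phi\circ F$, we may assume $X=Z$. Let $\mu$ be its law. Put $u_n=P_n\Phi/\sqrt{\kappa_n}$ and
\[
Q_n=\iint\langle u_n(x),u_n(y)\rangle^2\,d\mu(x)\,d\mu(y)=\Big\|\int u_n\otimes u_n\,d\mu\Big\|_{\rm HS}^2 .
\]
Then $\E Q_n=\E\, r_n(X)$, so \eqref{eq:rec} and the hypotheses give
\[
\sum_{n<N}\E Q_n\le\E\log\kappa_0(X)-\E\log\kappa_N(X)=O(\log N).
\]

Fix $0<\eps\le\theta/300$. Take $\delta>0$ so small that $\delta_1:=84\delta(B+3)/\eps\le1/4$. Choose $R$ with $\PP(\|Z\|>R)\le\delta$, and let $\rho_0,M$ be the corresponding constants of analyticity. Let $\rho$ be given by Lemma~\ref{lem:remez} for the parameters $(\rho_0,M+1,B+1,\eps,\delta)$.

By Lemma~\ref{lem:cells}, $Z$ has the law of $Z_0+\xi$, where $Z_0$ and $\xi$ are independent centered Gaussian vectors and $\PP(\|\xi\|>\rho)\le\delta$. Since $Z_0$ is the average of $Z_0+\xi$ and $Z_0-\xi$, we have $\PP(\|Z_0\|>R)\le2\delta$. Fix a value $a$ of $Z_0$ with $\|a\|\le R$, and let $\nu$ be the law of $a+\xi$. The same lemma gives $\nu\le C_a\mu$. None of these choices depends on $N$.

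With probability tending to one, the training sample lies in the event
\[
\Omega=\Big\{\nu(\kappa_N<N^{-B})\le\delta,\quad\sum_{n<N}Q_n\le N^\eps\Big\}.
\]
In Steps 1 and 2, $N$ is large and a sample in $\Omega$ is fixed.

\medskip\noindent\textit{Step 1: the residual is close to its median.}
Let $\bar\kappa_n$ be the smallest median of $\kappa_n$ under $\nu$. It is nonincreasing in $n$, and lies in $[N^{-B},N]$ for $n\le N$. Let $\xi'$ be an independent copy of $\xi$, and write $\mathbf P$ for the law of $(\xi,\xi')$. Set
\[
x_t=a+\xi\cos t+\xi'\sin t,\qquad\kappa_n^*=\max_t\kappa_n(x_t).
\]
By rotation invariance, $\mathbf P(\kappa_n(x_t)<N^{-\eps}\kappa_n^*)$ does not depend on $t$. Outside an event of probability $3\delta$, we have $\|\xi\|,\|\xi'\|\le\rho$ and $\kappa_n^*\ge N^{-B}$. Lemma~\ref{lem:remez} then applies to $P_n\Phi\oplus\sqrt\lambda$. Averaging over $t$ gives
\begin{equation}\label{eq:4delta}
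\mathbf P\big(\kappa_n(x_t)<N^{-\eps}\kappa_n^*\big)\le4\delta\qquad\text{for every }t.
\end{equation}

The points $x_0$ and $x_{\pi/2}$ are independent with law $\nu$. If $\kappa_n(x_0)>N^\eps\bar\kappa_n$ and $\kappa_n(x_{\pi/2})\le\bar\kappa_n$, then the event in \eqref{eq:4delta} occurs at $t=\pi/2$. Hence $\mathbf P(\kappa_n(x_0)>N^\eps\bar\kappa_n)\le8\delta$. In the same way, $\mathbf P(\kappa_n(x_0)<N^{-\eps}\bar\kappa_n)\le8\delta$. So for each $n$, with probability at least $1-20\delta$,
\[
N^{-\eps}\bar\kappa_n\le\kappa_n(x_0)\le\kappa_n^*\le N^{2\eps}\bar\kappa_n .
\]

Divide $\{0,\dots,N\}$ into at most $(B+3)/\eps$ intervals, on each of which $\bar\kappa_n$ varies by a factor at most $N^\eps$. Apply the last bound at their endpoints, and use monotonicity in $n$. With probability at least $1-\delta_1/2$,
\begin{equation}\label{eq:regular}
\|\xi\|,\|\xi'\|\le\rho,\qquad N^{-2\eps}\bar\kappa_n\le\kappa_n(x_0)\le\kappa_n^*\le N^{3\eps}\bar\kappa_n\quad\text{for all }n\le N.
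\end{equation}
Let $G$ be the set of values of $x_0$ given which \eqref{eq:regular} has probability at least $1/2$. Then $\nu(G)\ge1-\delta_1$.

\medskip\noindent\textit{Step 2: a large decrement forces a sudden fall of the median.}
Let $D_n=\{x\in G:r_n(x)>\eps\}$. Call $n<N$ \emph{abrupt} if $\nu(D_n)>N^{-2}$. Fix an abrupt $n$ and define
\[
S=\big\{x:\ \langle g_n,\Phi(x)\rangle^2\ge N^{-4\eps}\bar\kappa_n,\ \ \kappa_j(x)\le N^{3\eps}\bar\kappa_j\text{ for all }j\le N\big\}.
\]
For $x_0\in D_n$ we have $\langle g_n,\Phi(x_0)\rangle^2\ge N^{-3\eps}\bar\kappa_n\ge N^{-B-1}$. If \eqref{eq:regular} also holds, Lemma~\ref{lem:remez} applied to $\langle g_n,\Phi\rangle$ shows that $x_t\in S$ for all $t$ outside a set of normalized measure $\delta$.

The set $\{t:|\cos t|\le\eps\}$ has normalized measure at least $\eps/2\ge2\delta$. It therefore contains a $t$ with
\[
\tfrac14\nu(D_n)\le\mathbf P(x_0\in D_n,\ x_t\in S).
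\]
Gaussian hypercontractivity \cite{Nelson} states that
\[
\E\big[f(\xi)\,g(\xi\cos t+\xi'\sin t)\big]\le\|f\|_{p}\|g\|_{p}\qquad\text{for }p\ge1+|\cos t|.
\]
So $\frac14\nu(D_n)\le(\nu(D_n)\nu(S))^{1/(1+\eps)}$. It follows that $\nu(S)\ge N^{-2\eps}/16$, and hence $\mu(S)\ge N^{-3\eps}$.

For $j\le n$ we have $P_jg_n=g_n$. Thus $\langle g_n,u_j\rangle^2\ge N^{-7\eps}\bar\kappa_n/\bar\kappa_j$ on $S$, and
\begin{equation}\label{eq:Qlarge}
Q_j\ge\Big(\int\langle g_n,u_j\rangle^2d\mu\Big)^2\ge N^{-20\eps}\,(\bar\kappa_n/\bar\kappa_j)^2 .
\end{equation}
Let $w=\lceil N^{\theta/2}\rceil$. Sum \eqref{eq:Qlarge} over $n-w<j\le n$ and use $\sum_jQ_j\le N^\eps$. Every abrupt $n\ge n_0$ then satisfies
\begin{equation}\label{eq:cliff}
\bar\kappa_{n-w}/\bar\kappa_n\ge N^{\theta/4-11\eps}\ge N^{\theta/5}.
\end{equation}

\medskip\noindent\textit{Step 3: no abrupt step under (a).}
Since $\nu\le C_a\mu$, hypothesis (a) passes to the medians. By monotonicity the convergence is uniform:
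\[
\max_{n_0/2\le n\le N}\frac{|\log\bar\kappa_n+b\log n|}{\log N}\to0\quad\text{in probability}.
\]
As $n-w\ge n/2$, this is incompatible with \eqref{eq:cliff}. With probability tending to one, $[n_0,N)$ contains no abrupt step.

\medskip\noindent\textit{Step 4: no abrupt step under (b).}
On $\Omega$, let $\tau$ be the first abrupt step in $[n_0,N)$, if there is one. By \eqref{eq:Qlarge} with $j=n$ and Markov's inequality,
\[
\PP(\tau<n_0+w)\le N^{20\eps}\,w\,v_N/n_0\to0 .
\]
Suppose that $\tau\ge n_0+w$. No $j\in[\tau-w,\tau)$ is abrupt, so $r_j\le\eps$ for all these $j$ on a subset of $G$ of $\nu$-measure at least $1/2$. On that subset, \eqref{eq:rec}, \eqref{eq:regular} and \eqref{eq:cliff} give
\[
\sum_{j=\tau-w}^{\tau-1}r_j\ge(1-\eps)\log\frac{\kappa_{\tau-w}}{\kappa_\tau}\ge(1-\eps)\Big(\frac\theta5-5\eps\Big)\log N .
\]
Therefore
\begin{equation}\label{eq:burst}
\sum_{j=\tau-w}^{\tau-1}\int r_j\,d\nu\ge\frac\theta{20}\log N .
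\end{equation}

We now locate $\tau$. Extend the sample to an infinite sequence. For each integer $k\in[-1/\eps,B/\eps]$, let $T_k=\inf\{n:\bar\kappa_n\le N^{-k\eps}\}$. By \eqref{eq:cliff}, some $T_k$ lies in $(\tau-w,\tau]$. For this $k$ we have $[\tau-w,\tau)\subset[T_k/2,2T_k]$.

Fix $\eta\in(0,1)$ and an integer $J$ with $(1-\eta)^J\le\eta$. Let $t_k$ be the least $n\ge1$ such that $\PP(T_k\le n)>\eta$. If there is none, then $\PP(T_k<\infty)\le\eta$, and we discard this $k$ at that cost. By \eqref{eq:kappa}, the median decreases when the sample is enlarged. Splitting $Jt_k$ windows into $J$ independent blocks therefore gives $\PP(T_k>Jt_k)\le\eta$. Also $\PP(1\le T_k<t_k)\le\eta$.

If $t_k\le T_k\le Jt_k$, the sum in \eqref{eq:burst} is at most the same sum over the deterministic range $[t_k/2,2Jt_k]\cap[n_0,N)$. The latter has expectation at most $C_av_N(1+\log4J)=o(\log N)$. By Markov's inequality, the probability that $\tau$ exists is at most $o(1)$ plus $2\eta$ times the number of values of $k$. Since $\eta$ is arbitrary, this probability tends to zero.

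\medskip\noindent\textit{Conclusion.}
If $[n_0,N)$ contains no abrupt step, then $\max_{n_0\le n<N}r_n\le\eps$ outside a set of $\nu$-measure $\delta_1+1/N$. Integrating over $a$ and using Fatou's lemma,
\[
\limsup_{N\to\infty}\PP\Big(\max_{n_0\le n<N}r_n(X)>\eps\Big)\le\delta_1+2\delta .
\]
Let $\delta\to0$.
\end{proof}

\begin{theorem}[Conservation law]\label{thm:law}
Assume (A1). Suppose that the noiseless learning curve has exponent $b>0$, in the sense that
\begin{equation}\label{eq:scaling}
\frac{\log\kappa_{\lceil N^t\rceil}(X)}{\log N}\to-bt\quad\text{in }L^1,\qquad\text{for every }t\in(0,1].
\end{equation}
Then, for every $\theta\in(0,1)$,
\[
\frac1{(1-\theta)\log N}\sum_{n=n_0}^{N-1}r_n(X)\to b\ \text{ in }L^1,
\qquad
\liminf_{N\to\infty}\overline{\mathcal E}_N\ge b\,\big(\E\,s(X)\big)^2 .
\]
If $s$ is constant, the lower bound equals $b\,\mathcal R^\star$.
\end{theorem}

\begin{proof}
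Proposition~\ref{prop:deloc}(a) applies with $B=b+1$. Together with \eqref{eq:tel}, it gives the first convergence in probability. The sum is bounded by the right side of \eqref{eq:tel}, which converges in $L^1$ after normalization. So the convergence also holds in $L^1$.

For bounded measurable functions $f,g$, define
\[
\Gamma_N(f,g)=\frac1{(1-\theta)\log N}\sum_{n=n_0}^{N-1}\E\big[r_n(X)f(X)g(X_{n+1})\big].
\]
Each term equals $\E\langle\int f\,u_n\otimes u_n\,d\mu,\int g\,u_n\otimes u_n\,d\mu\rangle_{\rm HS}$, where $\mu$ is the law of $X$. So $\Gamma_N$ is symmetric and positive semidefinite. By the first part, $\Gamma_N(f,1)\to b\,\E f(X)$.

Take $f=\min(s,A)$ for a constant $A$. By \eqref{eq:exchange} and the Cauchy--Schwarz inequality,
\[
\overline{\mathcal E}_N\ge\Gamma_N(f,f)\ge\frac{\Gamma_N(f,1)^2}{\Gamma_N(1,1)}\longrightarrow b\,\big(\E f(X)\big)^2 .
\]
Let $A\to\infty$.
\end{proof}

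\section{Prediction error on price windows}

It remains to find the exponent $b$. Say that the model has \emph{approximation exponent} $\beta>0$ if, for every $\beta'<\beta$, there are subspaces $U_{N,D}\subset\mathbb F$ of dimension at most $D$ such that
\[
\lim_{D\to\infty}\ \sup_N\ \PP\big(\dist^2(\Phi(X),U_{N,D})>D^{-\beta'}\big)=0 .
\]
By Markov's inequality, this holds when the eigenvalues of $\E[\Phi(X)\otimes\Phi(X)]$ are $O(j^{-1-\beta})$, uniformly in $N$.

\begin{proposition}\label{prop:exponent}
Assume (A1).
\begin{enumerate}
\item[(i)] If $X$ is an $h$-window, the model has approximation exponent $2h$.
\item[(ii)] If the model has approximation exponent $\beta$ and $0<\beta'<\beta$, then
\[
\lim_{n\to\infty}\sup_N\PP\big(\kappa_n(X)>3(\lambda+n^{-\beta'})\big)=0 .
\]
\item[(iii)] If $X$ is an $h$-window and (A3) holds, then
\[
\sup_N\ \max_{1\le n\le N}\ \E\log^+\frac{n^{-2h}}{\kappa_n(X)}<\infty .
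\]
\end{enumerate}
\end{proposition}

The proof is in Appendix A.2. Part (i) is an instance of the theorem of Li and Zhang \cite{LZ} on Kolmogorov widths under holomorphic maps, which sharpens \cite{CD}. We include a proof because we need uniformity in $N$.

\begin{theorem}\label{thm:price}
Let $X$ be an $h$-window. Assume (A1), (A3) and $0\le\lambda\le N^{-2h}$. For every $\theta\in(0,1)$ and every conditional mean $m$,
\[
\liminf_{N\to\infty}\overline{\mathcal E}_N\ge2h\,\big(\E\,s(X)\big)^2 .
\]
In particular, suppose that $s$ is constant. Then the average risk is asymptotically at least $(1+2h)\mathcal R^\star$, which is twice the Bayes risk for a Brownian price.
\end{theorem}

\begin{proof}
Let $n=\lceil N^t\rceil$ and $\Delta=(\log\kappa_n(X)+2h\log n)/\log N$. By Proposition~\ref{prop:exponent}(iii), $\E\Delta^-\to0$. By (i) and (ii), $\Delta^+\to0$ in probability. Moreover $\Delta^+\le2h+\log^+\kappa_0(X)/\log N$, and the last term tends to zero in $L^1$. So \eqref{eq:scaling} holds with $b=2h$, and Theorem~\ref{thm:law} applies.
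\end{proof}

For constant $s$, the bound also covers gradient flow on half the sum of squared errors, started at $\Theta=0$ and run for a time $T\ge N^{2h}$. Indeed, the proof bounds the variance $\mathcal V_n$. In an eigenbasis of $K$, gradient flow replaces the ridge factor $1/(u+1/T)$ by the larger factor $(1-e^{-Tu})/u$. This can only increase $\|w_n\|$.

The constant $2h$ cannot be improved. The value in the next statement is the one known for linear regression with power-law covariance \cite{Mal,CM}. Appendix A.3 proves it in the averaged form used here.

\begin{proposition}\label{prop:sharp}
Let $X$ be a fractional Brownian motion of index $h$, and let $s$ be constant. Take $\lambda=0$ and $\Phi(x)=L^{-1/2}(x(j/L))_{j\le L}$ with $L\ge4N$. If $m=f_0+\Theta^\star\Phi$ with $\sup_N\|\Theta^\star\|_{\rm HS}<\infty$, then $\overline{\mathcal E}_N\to2h\,\mathcal R^\star$.
\end{proposition}

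Thus no model in Theorem~\ref{thm:price} reuses less noise, on average, than linear interpolation. We can now answer the signal-to-noise question for these models.

\begin{corollary}
Let $s$ be constant, and suppose that $\E\|m(X)-f_0(X)\|^2\to\mathcal S$. If $\mathcal S<2h\mathcal R^\star$, every model in Theorem~\ref{thm:price} has larger average risk than the flat forecast for large $N$. If $\mathcal S>2h\mathcal R^\star$, the model in the setting of Proposition~\ref{prop:sharp} has smaller average risk than the flat forecast for large $N$.
\end{corollary}

\begin{proof}
The excess risk of $f_0$ is $\E\|m(X)-f_0(X)\|^2$.
\end{proof}

For $h=1/2$, interpolation can therefore pay only if at least half of the mean square future price move is predictable.

Finally, we remove (A3). The learning curve may then be irregular, and need not have an exponent.

\begin{theorem}\label{thm:general}
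Assume (A1), (A2) and $s\ge s_0>0$. Suppose that the model has approximation exponent $\beta$, and that $0\le\lambda\le N^{-\beta}$. For an $h$-window one may take $\beta=2h$. If $0<\eta<\beta$ and $\theta B_0<\eta$, then for all large $N$,
\[
\max_{N^\theta<n\le N}\mathcal E_n\ge(\beta-\eta)\,s_0^2 .
\]
\end{theorem}

\begin{proof}
We have $\mathcal E_n\ge s_0^2\,\E\|w_n(X)\|^2$. Diagonalizing $K$ shows that $\|w_n\|$ is nonincreasing in $\lambda$. Define $\kappa_n$ and $r_n$ with $\lambda=N^{-\beta}$. The second inequality in \eqref{eq:exchange}, with $s$ replaced by $1$, gives
\[
\mathcal E_{n+1}\ge s_0^2\,(n+1)\,\E\, r_n(X).
\]

Suppose that the conclusion fails along a subsequence. Then $(n+1)\E\, r_n(X)\le\beta-\eta$ for $n_0\le n<N$. Since $\kappa_N\ge N^{-\beta}$, Proposition~\ref{prop:deloc}(b) applies.

Let $0<\beta'<\beta$. With probability tending to one, $\kappa_{n_0}(X)\ge n_0^{-B_0}$ by (A2), and $\kappa_N(X)\le6N^{-\beta'}$ by Proposition~\ref{prop:exponent}(ii). By \eqref{eq:tel} and Fatou's lemma,
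\[
\beta'-\theta B_0\le\liminf\frac1{\log N}\sum_{n=n_0}^{N-1}\E\, r_n(X)\le\beta-\eta .
\]
This is false for $\beta'$ close to $\beta$.
\end{proof}

Consider in particular a fixed kernel satisfying (A1) and (A2), with eigenvalues $O(j^{-\alpha})$ for some $\alpha>1$. If $s$ is constant, its interpolant satisfies
\[
\limsup_{n\to\infty}\E\|Y-\hat f_n(X)\|^2\ge\alpha\,\mathcal R^\star .
\]
This is the constant predicted in \cite{Mal}, obtained as a lower bound with no hypothesis on the eigenfunctions.

\section{Application: patch-based Transformers}

Consider an encoder with $p$ tokens in $\R^d$. Each initial token is a linear function of a patch of the window, plus a positional vector. The layers consist of multi-head softmax attention, tokenwise feed-forward maps, residual connections, and layer normalization with a fixed positive stabilizing constant. The activation is GELU, SiLU, softplus or tanh. The features are the flattened output tokens,
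\[
\Phi(x)=p^{-1/2}(z_1,\dots,z_p).
\]

The depth, the width and the number of heads are fixed. The lookback, the number of tokens and the weights may vary with $N$. We assume that the weights and the positional vectors are uniformly bounded, as are the norms of the embeddings as operators from $C[0,1]$ to $\R^d$. The weights are otherwise arbitrary. For instance, they may come from pretraining on independent data, on which we condition.

\begin{proposition}
On an $h$-window, these feature maps satisfy (A1).
\end{proposition}

\begin{proof}
Give token sequences the norm $\max_i\|z_i\|$. For this norm, the embedding and the flattening are uniformly bounded affine maps. The tokenwise maps are jointly real analytic in the token and the weights, so they are uniformly analytic by compactness.

For attention, consider complex tokens close enough to a real sequence of norm at most $R$. All logits $\ell_{ij}$ then satisfy $|\operatorname{Im}\ell_{ij}|\le1$, and
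\[
\Big|\sum_je^{\ell_{ij}}\Big|\ge\cos(1)\sum_j|e^{\ell_{ij}}| .
\]
So the attention weights are holomorphic, and each row has $\ell^1$ norm at most $2$, whatever the number of tokens. Composition gives uniform analyticity. Finally, $\|\Phi(x)\|\le C(1+\|x\|_\infty)$, which gives the moment condition.
\end{proof}

Theorem~\ref{thm:general} therefore applies whenever the fit of the linear head is polynomially conditioned. Theorem~\ref{thm:price} applies as soon as the head also sees the window through a linear skip branch and $L\ge4N$. On a Brownian price, such a Transformer has on average at least twice the risk of the flat forecast, asymptotically, whatever its depth and its encoder weights.

\section{Conclusion}

For analytic models, noise reuse is governed by the exponent of the noiseless learning curve. Once the model contains the linear forecasters, the roughness of the window fixes this exponent. The factor two in \cite{And} thus holds far beyond nearest neighbors, but for a different reason: it is the value of $1+2h$ for a random walk.

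The results have four limits. They bound averages or maxima over sample sizes, and do not bound the risk at each $n$. The features are not fitted to the training targets, so the end-to-end experiment of \cite{And} is not covered. The training windows are independent. Activations that are not analytic, such as ReLU, are excluded. Whether a similar law holds when the features are learned from the same targets remains open.

\section*{Appendix}

\subsection*{A.1 Gaussian localization and a Remez inequality}

\begin{lemma}\label{lem:cells}
Let $Z$ be a centered Gaussian vector with law $\mu$ in a separable Banach space, and let $\rho,\delta>0$. Then $Z$ has the law of $Z_0+\xi$, where $Z_0$ and $\xi$ are independent centered Gaussian vectors and $\PP(\|\xi\|>\rho)\le\delta$. For every value $a$ of $Z_0$, the law of $a+\xi$ is at most $C_a\mu$, with $C_a<\infty$.
\end{lemma}

\begin{proof}
Write $Z=\sum_j\gamma_jz_j$ as an almost surely convergent series, with independent standard normal coefficients \cite{Bog}. With independent copies $\gamma_j'$, put
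\[
\xi=t\sum_{j\le J}\gamma_jz_j+\sum_{j>J}\gamma_jz_j,\qquad Z_0=\sqrt{1-t^2}\sum_{j\le J}\gamma'_jz_j .
\]
For large $J$ and small $t\in(0,1)$, the vector $\xi$ is as small as required. The last claim holds because $\mathcal N(y,t^2I_J)$ has a bounded density with respect to $\mathcal N(0,I_J)$, for every $y\in\R^J$.
\end{proof}

\begin{lemma}\label{lem:remez}
Given $\rho_0,M,B,\eps>0$ and $\delta\in(0,1)$, there are $\rho\in(0,\rho_0/2)$ and $N_0$ with the following property. Let $\Psi$ be a Hilbert-valued map, holomorphic and bounded by $M$ on the complex ball of center $a$ and radius $\rho_0$. For $\|\xi\|,\|\xi'\|\le\rho$, put
\[
\varphi(t)=\|\Psi(a+\xi\cos t+\xi'\sin t)\|^2 .
\]
If $N\ge N_0$ and $\max\varphi\ge N^{-B}$, then $\{t\in[0,2\pi]:\varphi(t)<N^{-\eps}\max\varphi\}$ has normalized measure at most $\delta$.
\end{lemma}

\begin{proof}
We use the Tur\'an--Nazarov inequality \cite{Naz}. If $p$ is a trigonometric polynomial of degree $D$, and $I$ has normalized measure at least $\delta$, then
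\[
\max|p|\le(C_0/\delta)^{2D}\sup_I|p|,
\]
where $C_0$ is an absolute constant.

Choose $T\ge1$ so large that $D=\lfloor B\log N/T\rfloor$ satisfies $(C_0/\delta)^{2D}\le N^{\min(\eps,B)/4}$ for all $N$. Choose $\rho$ with $2\rho\cosh T<\rho_0$. Let $A=\sqrt{\max\varphi}$, and take a unit vector $v$ for which
\[
g(t)=\langle\Psi(a+\xi\cos t+\xi'\sin t),v\rangle
\]
has $\max|g|=A$ on the real line. The function $g$ is periodic, holomorphic and bounded by $M$ for $|\operatorname{Im}t|\le T$. Its $k$-th Fourier coefficient is therefore at most $Me^{-T|k|}$. So its Fourier sum of degree $D$ approximates it within $4MN^{-B}\le4MN^{-B/2}A$.

If the set in the statement had measure greater than $\delta$, we would get
\[
(1-4MN^{-B/2})A\le N^{\min(\eps,B)/4}\big(N^{-\eps/2}+4MN^{-B/2}\big)A .
\]
This is false for large $N$.
\end{proof}

\subsection*{A.2 The exponent of the learning curve: proof of Proposition~\ref{prop:exponent}}

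\subsubsection*{Approximation of the features}

Fix $0<\gamma<\sigma<h$. For large $R$, the window lies with probability close to one in
\[
\mathcal K=\{x:\ \|x\|_\infty\le R,\ |x(u)-x(v)|\le R|u-v|^\sigma\ \text{for all }u,v\}.
\]
Let $\rho_0,M$ be the constants of analyticity of $\Phi$ for this $R$. Let $I_\ell x$ be the piecewise linear interpolant of $x$ with mesh $2^{1-\ell}$. The range of $I_\ell$ has dimension at most $2^\ell$. For $x\in\mathcal K$ we have $\|I_\ell x-I_{\ell-1}x\|_\infty\le6R2^{-\ell\sigma}$.

Choose $J\ge1$ with $\sum_{\ell>J}6R2^{\ell(\gamma-\sigma)}\le\rho_0/4$. Cover $I_J\mathcal K$ by finitely many balls of radius $2^{-J\gamma}\rho_0/4$, centered in $I_J\mathcal K$. Given $x\in\mathcal K$, let $a$ be the center of a ball containing $I_Jx$. Put $z_J=I_Jx-a$, and $z_\ell=I_\ell x-I_{\ell-1}x$ for $\ell>J$. The function
\[
\zeta\mapsto\Phi\Big(a+\sum_{\ell\ge J}\zeta^\ell z_\ell\Big)
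\]
is holomorphic and bounded by $M$ for $|\zeta|<2^\gamma$, and equals $\Phi(x)$ at $\zeta=1$. Its $k$-th Taylor coefficient has norm at most $M2^{-k\gamma}$.

That coefficient is a linear combination of the vectors $\Phi^{(j)}(a)[z_{\ell_1},\dots,z_{\ell_j}]$ with $\ell_1+\dots+\ell_j=k$. For a given partition of $k$, these vectors lie in a subspace of dimension at most $2^k$, which depends on $x$ only through $a$. There are at most $e^{3\sqrt k}$ partitions of $k$.

Keep the coefficients up to order $k$, for all the centers. This gives a subspace of dimension at most $C2^ke^{3\sqrt k}$ that approximates $\Phi(\mathcal K)$ within $C2^{-k\gamma}$. The constant $C$ does not depend on $N$. Since $\gamma<h$ is arbitrary, (i) follows.

\subsubsection*{Upper bound on the residual}

Take $\beta'<\beta''<\beta$, and put
\[
D=\lceil n^{\beta'/\beta''}\rceil,\qquad k=\lceil\sqrt{nD}\,\rceil,\qquad\eta=\lambda+n^{-\beta'}.
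\]
Let $U$ be the approximating subspace of dimension at most $D$ for the exponent $\beta''$. Call $i\le n+1$ \emph{ordinary} if $\dist^2(\psi_i,U)\le\eta$ and $\|\psi_i\|^2\le n$. A given index is ordinary with probability tending to one, uniformly in $N$.

Let $d_i$ be the distance from $\psi_i$ to the span of the other $n$ vectors. Then $d_i^2$ has the law of $\kappa_n(X)$. Suppose that $k$ ordinary indices have $d_i^2>3\eta$. The Gram matrix of the corresponding vectors $\psi_i$ has determinant at least $(3\eta)^k$. Its $D$ largest eigenvalues are at most $kn$, and the others add up to at most $k\eta$. For large $n$ we have $k\ge2D$, so
\[
(3\eta)^k\le(kn)^D(2\eta)^{k-D}.
\]
This is impossible for large $n$, because $k/D$ grows like a power of $n$ while $kn/\eta$ is polynomially bounded. By exchangeability, the probability that a given index is ordinary and has $d_i^2>3\eta$ is at most $k/(n+1)\to0$. This proves (ii).

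\subsubsection*{Lower bound on the residual}

Let $J=1+q\lceil(2n)^{1/q}\rceil$. Then $\binom{J-1}q\ge2n$ and $J\le4qn^{1/q}\le L$. Form $J$ consecutive blocks of $\ell=\lfloor L/J\rfloor$ sampling times, and let $A_k$ be the average of $X$ over block $k$.

For fractional Brownian motion and $\sum_kd_k=0$, the spectral representation gives
\[
\operatorname{Var}\sum_kd_kA_k=c_h\int_\R\Big|\sum_kd_ke^{ik\omega\ell/L}\Big|^2\,\Big|\frac1\ell\sum_{j=1}^\ell e^{ij\omega/L}\Big|^2\frac{d\omega}{|\omega|^{1+2h}}\ge cJ^{-2h}\|d\|^2 .
\]
For the inequality, restrict to $|\omega|\le\pi L/\ell$, where the second factor is at least $4/\pi^2$, and use Parseval's identity. With stochastic volatility, the same bound holds conditionally on $V$, with an extra factor $v^2$, where $v=\min e^V$. Put $v=1$ in the first case. In both cases $\E|\log v|<\infty$.

Consider the vectors of $\R^L$ that are constant on each block, vanish outside the blocks, and have sum zero. They form a space of dimension $J-1$. By the last bound, the projection of $\tilde X$ on this space can be written $\Lambda\zeta$, where $\zeta$ is standard normal in $\R^{J-1}$ and independent of $\Lambda$, and
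\begin{equation}\label{eq:smin}
\sigma_{\min}(\Lambda)^2\ge c\,v^2J^{-1-2h}.
\end{equation}

By (A3), $\kappa_n(X)\ge c\,\dist^2(\tilde X^{\otimes q},\operatorname{span}_{i\le n}\tilde X_i^{\otimes q})$. Apply the projection and then $\Lambda^{-1}$ in each tensor factor, and keep only the coordinates with strictly increasing indices. This gives
\[
\kappa_n(X)\ge c\,v^{2q}n^{-1-2h}\,p(\zeta),\qquad p(\zeta)=\dist^2\Big(\big(\textstyle\prod_{j\in I}\zeta_j\big)_{|I|=q},\,U\Big),
\]
where $U$ has dimension at most $n$ and is independent of $\zeta$. The monomials are orthonormal, so $\E[p\mid U]\ge\binom{J-1}q-n\ge n$.

The Carbery--Wright inequality \cite{CW} states that $\PP(|p|\le t\,\E|p|)\le Cd\,t^{1/d}$ for a nonzero polynomial of degree at most $d$ in Gaussian variables. With $d=2q$, it gives $\E\log^+(n/p)\le C_q$. This proves (iii). \hfill$\square$

\subsection*{A.3 The linear model: proof of Proposition~\ref{prop:sharp}}

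The lower bound is Theorem~\ref{thm:price}. For the upper bound, let $\Sigma$ be the covariance of $\Phi(X)$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Approximation by step functions gives $\sum_{j>k}\sigma_j\le Ck^{-2h}$, and hence $\sigma_k\le Ck^{-1-2h}$. By \eqref{eq:smin} with $q=1$, we have $\sigma_{2n}\ge cn^{-1-2h}$ for $n\le N$.

Put $\Sigma_n=P_n\Sigma P_n$ and $t_n=\operatorname{tr}\Sigma_n$. By interlacing, $\Sigma_n$ has at least $n$ eigenvalues that are at least $cn^{-1-2h}$. In particular $t_n\ge cn^{-2h}$.

Write the data matrix as $G\Sigma^{1/2}$ in an eigenbasis of $\Sigma$, with $G$ standard Gaussian. Split its columns at $k=\lfloor n/2\rfloor$. The standard bounds for Gaussian matrices \cite{Ver} give, with probability at least $1-Ce^{-cn}$,
\[
\sigma_{\min}(G_{\le k})\ge c\sqrt n,\qquad\|G_{>k}\Sigma_{>k}^{1/2}\|^2\le C\Big(n\sigma_{k+1}+\sum_{j>k}\sigma_j\Big)\le Cn^{-2h}.
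\]
A unit vector $g$ orthogonal to the sample satisfies $G\Sigma^{1/2}g=0$. On this event it therefore has $\langle g,\Sigma g\rangle\le Cn^{-1-2h}$. So $\|\Sigma_n\|\le Cn^{-1-2h}$, and
\[
t_n\le n\|\Sigma_n\|+\sum_{j>n}\sigma_j\le Cn^{-2h}.
\]
Hence $\E t_n\le Cn^{-2h}$. The squared bias is at most $\|\Theta^\star\|_{\rm HS}^2\,\E t_n$, which tends to zero.

Let $\zeta=P_n\Phi(X_{n+1})$. Given the first $n$ windows, it has law $\mathcal N(0,\Sigma_n)$. The proof of Proposition~\ref{prop:exchange} gives
\[
\frac{\mathcal V_{n+1}}{n+1}=\mathcal R^\star\,\E\frac{\langle\zeta,\Sigma_n\zeta\rangle}{\|\zeta\|^4}=\mathcal R^\star\,\E\frac{t_n-t_{n+1}}{\|\zeta\|^2}.
\]
Fix $\eta\in(0,1)$. By \cite[Lemma 1]{LM}, the event $\|\zeta\|^2<(1-\eta)t_n$ has conditional probability at most $\exp(-\eta^2t_n/(4\|\Sigma_n\|))$. Its probability is thus exponentially small in $n$. Since $\|\zeta\|^2$ stochastically dominates $cn^{-1-2h}\chi_n^2$, the moment $\E\|\zeta\|^{-4}$ is polynomially bounded for $n\ge5$. By the Cauchy--Schwarz inequality, this event contributes an exponentially small amount to the expectation.

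Outside this event, $(t_n-t_{n+1})/\|\zeta\|^2\le(1-\eta)^{-1}\log(t_n/t_{n+1})$. Summing over $n$ and using Jensen's inequality,
\[
\sum_{n=n_0+1}^N\frac{\mathcal V_n}n\le\frac{\mathcal R^\star}{1-\eta}\log\frac{\E t_{n_0}}{cN^{-2h}}+o(1)\le\frac{2h(1-\theta)\mathcal R^\star}{1-\eta}\log N+O(1).
\]
Let $\eta\to0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{And} P. Andreoletti. Forecast collapse of transformer-based models under squared loss in financial time series. arXiv:2604.00064, 2026.

\bibitem{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS} 117, 2020.

\bibitem{BS} D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.

\bibitem{Bog} V. Bogachev. \emph{Gaussian Measures}. AMS, 1998.

\bibitem{BT} B. Bollob\'as and A. Thomason. Threshold functions. \emph{Combinatorica} 7, 1987.

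\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.

\bibitem{CD} A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. arXiv:1502.06795, 2015.

\bibitem{Cover} T. Cover. Estimation by the nearest neighbor rule. \emph{IEEE Trans. Inform. Theory} 14, 1968.

\bibitem{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.

\bibitem{Kane} D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 2011.

\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.

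\bibitem{LZ} Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

\bibitem{Mal} N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569, 2022.

\bibitem{MS} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem{Naz} F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5, 1994.

\bibitem{Nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem{Nie} Y. Nie, N. Nguyen, P. Sinthong and J. Kalagnanam. A time series is worth 64 words: long-term forecasting with Transformers. \emph{ICLR}, 2023.

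\bibitem{RZ} A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.

\bibitem{RW} C. Rasmussen and C. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{RWL} L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.

\bibitem{Simon} J. Simon, M. Dickens, D. Karkada and M. DeWeese. The eigenlearning framework: a conservation law perspective on kernel regression and wide neural networks. arXiv:2110.03922, 2021.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WL} A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.

\end{thebibliography}

\end{document}
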